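\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\train}{\mathrm{train}}\newcommand{\test}{\mathrm{test}}
\newcommand{\T}{{\sf T}}\newcommand{\eps}{\varepsilon}\newcommand{\ii}{\mathrm{i}}
\newcommand{\RR}{\mathbb{R}}\newcommand{\EE}{\mathbb{E}}\newcommand{\PP}{\mathbb{P}}\newcommand{\NN}{\mathcal{N}}
\newcommand{\A}{\mathbf{A}}\newcommand{\B}{\mathbf{B}}\newcommand{\C}{\mathbf{C}}\newcommand{\D}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}\newcommand{\bH}{\mathbf{H}}\newcommand{\I}{\mathbf{I}}\newcommand{\J}{\mathbf{J}}
\newcommand{\K}{\mathbf{K}}\newcommand{\bL}{\mathbf{L}}\newcommand{\M}{\mathbf{M}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}\newcommand{\R}{\mathbf{R}}\newcommand{\bS}{\mathbf{S}}\newcommand{\bT}{\mathbf{T}}
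\newcommand{\U}{\mathbf{U}}\newcommand{\V}{\mathbf{V}}\newcommand{\W}{\mathbf{W}}\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}\newcommand{\Z}{\mathbf{Z}}
\newcommand{\bQ}{\bar{\mathbf{Q}}}\newcommand{\tQ}{\tilde{\mathbf{Q}}}
\newcommand{\ba}{\mathbf{a}}\newcommand{\bb}{\mathbf{b}}\newcommand{\be}{\mathbf{e}}\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}\newcommand{\bh}{\mathbf{h}}\newcommand{\bk}{\mathbf{k}}\newcommand{\br}{\mathbf{r}}
\newcommand{\bu}{\mathbf{u}}\newcommand{\bv}{\mathbf{v}}\newcommand{\w}{\mathbf{w}}\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}\newcommand{\z}{\mathbf{z}}\newcommand{\zo}{\mathbf{0}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}\newcommand{\bPhi}{\boldsymbol{\Phi}}\newcommand{\bXi}{\boldsymbol{\Xi}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}\newcommand{\bDelta}{\boldsymbol{\Delta}}\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\bbeta}{\boldsymbol{\beta}}\newcommand{\bmu}{\boldsymbol{\mu}}\newcommand{\bzeta}{\boldsymbol{\zeta}}
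\newcommand{\bphi}{\boldsymbol{\phi}}

\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\title{Sharp Asymptotics of Random Fourier Features:\\ Unbounded Data, an Exact Threshold, and a Second-Order Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liao, Couillet and Mahoney gave deterministic equivalents for the resolvent and for the training and test errors of random Fourier feature (RFF) regression, for a data matrix $\X\in\RR^{p\times n}$ of bounded operator norm. We determine how far their resolvent equivalent extends and how accurate it is. Its worst-case spectral norm error over all data with $\|\X\|\le s$ is of order $\min\{1,s\sqrt{(\log s)/n}\}$, with matching upper and lower bounds. It is therefore valid on this class if and only if $s^2=o(n/\log n)$. For isotropic data of unit length, this allows $n=e^{o(p)}$ samples in place of $n=O(p)$. The training error formula holds in the same range and at the same rate. The test error formula holds for deterministic test sets, with an explicit error bound and no distributional assumption. For bounded $\|\X\|$, the error of the known equivalent can be as large as $n^{-1/2}$. We find the term responsible, which couples the cosine and sine features. Adding it gives an equivalent with error $O(1/n)$, around which quadratic forms of the resolvent have Gaussian fluctuations of explicit variance.
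\end{abstract}

\tableofcontents

\section{Introduction}

When the number of features of a learning system is comparable to the number of samples, the infinite-width kernel no longer predicts its performance. Random matrix theory replaces the kernel by a \emph{deterministic equivalent}. Such a result is especially useful when the data are treated as fixed, since it can then be evaluated on the data set at hand. One then needs to know which data sets it covers, and with what error.

We study these two questions for random Fourier features \cite{RR}. Let $\X=[\x_1,\ldots,\x_n]\in\RR^{p\times n}$ be deterministic and let $\W\in\RR^{N\times p}$ have independent $\NN(0,1)$ entries. The feature matrix and its resolvent are
\[
\bSigma_\X^\T=[\cos(\W\X)^\T,\ \sin(\W\X)^\T]\in\RR^{n\times 2N},\qquad \Q=\Big(\frac1n\bSigma_\X^\T\bSigma_\X+\lambda\I_n\Big)^{-1}.
\]
The cosine and sine features have second moment matrices $\K_{\cos}=\frac12(\K+\J)$ and $\K_{\sin}=\frac12(\K-\J)$, where
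\[
[\K]_{ij}=e^{-\frac12\|\x_i-\x_j\|^2},\qquad [\J]_{ij}=e^{-\frac12\|\x_i+\x_j\|^2}.
\]
With $\gamma=N/n$, define
\begin{equation}\label{eq:barQ}
\bQ=(\gamma\bPhi+\lambda\I_n)^{-1},\qquad \bPhi=\frac{\K_{\cos}}{1+\delta_{\cos}}+\frac{\K_{\sin}}{1+\delta_{\sin}},\qquad \delta_\sigma=\frac1n\tr\K_\sigma\bQ,\quad\sigma\in\{\cos,\sin\}.
\end{equation}
Liao, Couillet and Mahoney \cite[Theorem 1]{LCM} showed that $\|\EE\Q-\bQ\|\to0$ if $n,p,N$ are comparable and $\|\X\|=O(1)$. They deduced a formula for the training error and, under a concentration assumption on the law of the data, one for the test error.

The condition on $\|\X\|$ is restrictive. If the data have unit length, then $\|\X\|^2\ge n/p$. The condition thus fails once the sample size is much larger than the dimension. It also fails when one direction carries much more than a fraction $1/n$ of the energy of the data.

\subsection{Warm-up: Moving the Origin}\label{sec:warm}

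Some restriction on $\X$ is needed, and a symmetry shows which one. The entries of $\bSigma_\X^\T\bSigma_\X$ are sums of terms $\cos(\w^\T(\x_i-\x_j))$, so $\Q$ does not change when all the data are translated. The matrix $\bQ$ does change, since it involves $\J$ whenever $\delta_{\cos}\ne\delta_{\sin}$.

A translation by $\tau\be$, with $\|\be\|=1$, adds at most $\tau\sqrt n$ to $\|\X\|$. It rotates the cosine and sine features of frequency $\w$ into each other by the angle $\tau\w^\T\be$. A data set of norm $s$ can be made sensitive to frequencies as large as $|\w^\T\be|\asymp\sqrt{\log s}$. Taking $\tau\asymp s/\sqrt n$, one expects an error of order
\begin{equation}\label{eq:eps}
\eps\equiv s\sqrt{\frac{\log s}{n}}.
\end{equation}
We shall prove that this error occurs, and that no data set produces a larger one.

\subsection{Our Main Contributions}

\begin{enumerate}
\item We show that $\bQ$ approximates $\EE\Q$ with \emph{relative} error $O(\eps)$ for every data set with $\|\X\|\le s$, in any dimension (Theorem~\ref{th:upper}). The rate is optimal, including the logarithm (Theorem~\ref{th:lower}). The hypothesis $\|\X\|=O(1)$ of \cite{LCM} is thereby replaced by $\|\X\|^2=o(n/\log n)$, and no weaker growth condition suffices.
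\item We extend the training and test error formulas of \cite{LCM} to unbounded data, with rates. The assumption on the data distribution is removed (Theorem~\ref{th:mse}).
\item We construct a corrected equivalent $\bQ+\bQ_1$. Under the hypotheses of \cite{LCM} its error is $O(1/n)$, whereas that of $\bQ$ can be of order $n^{-1/2}$ (Theorem~\ref{th:corr}). The correction gives the centering in a central limit theorem for $\ba^\T\Q\ba$ (Theorem~\ref{th:clt}).
\end{enumerate}

\subsection{Related Work}

\paragraph{Random features on fixed data.}
The closest works are \cite{LCM} and its predecessor \cite{LLC}, which treats one Lipschitz activation. Both assume $\|\X\|=O(1)$, and their resolvent estimates stop at order $n^{-1/2}$. We use their leave-one-out scheme and their intermediate resolvent. Latourelle-Vigeant and Paquette \cite{LVP} proved the test error formula conjectured in \cite{LLC} for fixed training and test sets. They require centered features and bounded data norms; the cosine features are not centered.

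\paragraph{Random matrix theory.}
Quantitative equivalents for columns with dependent coordinates are given in \cite{Chouard,Louart}. The optimal anisotropic local laws of \cite{FMPW,MM} concern centered columns with bounded covariance whose quadratic forms concentrate at the Gaussian rate. They reach spectral parameters close to the spectrum, which we do not consider. Bounded covariance fails when $\|\X\|$ grows, since $\K_{\sin}\succeq e^{-1}\X^\T\X$ for data of unit length. Weak concentration of quadratic forms is enough for the limiting eigenvalue distribution \cite{BZ,Yaskov}, but this does not control $\EE\Q$ in spectral norm. Central limit theorems for resolvent quadratic forms are classical for independent coordinates \cite{BMP}. Ours uses the second-order Poincar\'e inequality of \cite{Chatterjee}.

\paragraph{Random features on random data.}
The test error is known for Lipschitz features in the proportional regime \cite{SDCL}, and for uniform data on the sphere with $n$ polynomial in $p$ \cite{HLM}. Dimension-free equivalents, which also allow a small ridge, hold under concentration hypotheses on the kernel eigenfunctions \cite{MS,DLM}. Our hypotheses involve only the given data matrices. To our knowledge, the threshold, the matching bounds and the correction $\bQ_1$ are new.

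\subsection{Organization of the Paper}

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. Unless stated otherwise, all randomness comes from $\W$. Section~\ref{sec:main} states the results, Section~\ref{sec:impl} applies them, and Section~\ref{sec:concl} concludes. The proofs are in the appendices, and the standard inequalities we quote are collected in Lemma~\ref{lem:tools}.

\section{Main Technical Results}\label{sec:main}

\begin{Assumption}\label{ass}
For a constant $\kappa\ge3$, both $\gamma=N/n$ and $\lambda$ lie in $[\kappa^{-1},\kappa]$, and $N\ge2$.
\end{Assumption}

The dimension $p$ is arbitrary. Throughout, $s$ is any number with $s\ge\max\{3,\|\X\|\}$, and $\eps$ is given by \eqref{eq:eps}. The constants $C,c>0$, and those implied by $O(\cdot)$, depend only on $\kappa$. System \eqref{eq:barQ} has a unique nonnegative solution (Lemma~\ref{lem:stab}). With indices $\sigma,\sigma'\in\{\cos,\sin\}$, set
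\begin{gather*}
d_\sigma=\frac1{1+\delta_\sigma},\qquad \bDelta=\diag(d_{\cos},d_{\sin}),\qquad [\bS]_{\sigma\sigma'}=\frac\gamma n\tr\bQ\K_\sigma\bQ\K_{\sigma'},\qquad \bOmega=(\I_2-\bS\bDelta^2)^{-1},\\
[\bk(\ba)]_\sigma=\ba^\T\bQ\K_\sigma\bQ\ba,\qquad \U(\w)=[\bu_{\cos},\bu_{\sin}]=[\cos(\X^\T\w),\ \sin(\X^\T\w)],\qquad\w\sim\NN(\zo,\I_p).
\end{gather*}

\subsection{Range and Accuracy of the Deterministic Equivalent}

\begin{Theorem}[Equivalent for unbounded data]\label{th:upper}
Under Assumption~\ref{ass}, $\|\EE\Q-\bQ\|\le C\min\{1,\eps\}$. If $\eps\le1$, then
\[
(1-C\eps)\bQ\preceq\EE\Q\preceq(1+C\eps)\bQ,
\]
and $\PP(|\ba^\T(\Q-\bQ)\bb|>C\eps+t)\le2e^{-cnt^2/s^2}$ for all unit vectors $\ba,\bb$ and all $t\ge0$.
\end{Theorem}
\begin{proof}See Appendix~\ref{app:upper}.\end{proof}

\begin{Theorem}[Optimality]\label{th:lower}
There are an absolute constant $s_0$ and an integer $n_0(\kappa)$ such that, under Assumption~\ref{ass}, for all $s\ge s_0$ and $n\ge n_0$,
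\[
c\min\Big\{1,s\sqrt{\frac{\log s}n}\Big\}\ \le\ \sup_{\X\in\RR^{n\times n},\ \|\X\|\le s}\|\EE\Q-\bQ\|\ \le\ C\min\Big\{1,s\sqrt{\frac{\log s}n}\Big\}.
\]
In particular, the supremum tends to zero if and only if $s^2=o(n/\log n)$.
\end{Theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{Remark}\label{rem:bounded}
The choice $s=s_0$ gives data that satisfy the hypotheses of \cite{LCM} and have $\|\EE\Q-\bQ\|\ge cn^{-1/2}$. For general $s$, the proof also gives the lower bound $c\min\{1,s/\sqrt n\}$ with every $\|\x_i\|$ bounded by an absolute constant.
\end{Remark}

\subsection{Training and Test Performance}

Given targets $\y\in\RR^n$, the ridge regressor is $\bbeta=\frac1n\bSigma_\X\Q\y$. Its error on a deterministic test set $(\hat\X,\hat\y)$ of size $\hat n$ is $E_\test=\frac1{\hat n}\|\hat\y-\bSigma_{\hat\X}^\T\bbeta\|^2$. Write $\K(\hat\X,\X)$ and $\K_\sigma(\hat\X,\X)$ for the cross kernel matrices, and let $\hat\bPhi=\sum_\sigma d_\sigma\K_\sigma(\hat\X,\X)$. Define
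\begin{equation}\label{eq:Ebar}
\bar E_\test=\frac1{\hat n}\|\hat\y-\gamma\hat\bPhi\bQ\y\|^2+\frac\gamma n\,\bzeta^\T\bDelta^2\bOmega\,\bk(\y),\qquad
\zeta_\sigma=\frac1{\hat n}\EE\|\sigma(\hat\X^\T\w)-\gamma\hat\bPhi\bQ\,\sigma(\X^\T\w)\|^2.
\end{equation}
The quantities $E_\train$ and $\bar E_\train$ are obtained by taking $(\hat\X,\hat\y)=(\X,\y)$. These are the formulas of \cite[Theorems 2 and 3]{LCM}: expanding the square gives $\zeta_\sigma=(N/\hat n)\Theta_\sigma$ in their notation.

We measure how well the training inputs cover the test inputs by
\[
\bGamma=\K(\hat\X,\hat\X)-\K(\hat\X,\X)(\K+\I_n)^{-1}\K(\X,\hat\X),\qquad \nu=\Big(1+\frac n{\hat n}\|\bGamma\|\Big)\log(2+\hat n).
\]

\begin{Theorem}[Training and test errors]\label{th:mse}
Let Assumption~\ref{ass} hold, with $\eps\le1$ and $\|\y\|^2\le\kappa n$. Then
\[
\PP(|E_\train-\bar E_\train|>C\eps+t)\le2e^{-cnt^2/s^2},\qquad t\ge0.
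\]
If also $\|\hat\y\|^2\le\kappa\hat n$ and $s\ge\sqrt{n/\hat n}\,\|\hat\X\|$, then for every $q\ge2$
\[
\|E_\test-\bar E_\test\|_{L^q}\le C_q\,\nu\eps,
\]
where $C_q$ depends only on $q$ and $\kappa$.
\end{Theorem}
\begin{proof}See Appendix~\ref{app:mse}.\end{proof}

\begin{Remark}
By the Borel--Cantelli lemma, $E_\train-\bar E_\train\to0$ almost surely in the whole range $\|\X\|^2=o(n/\log n)$.
\end{Remark}

\subsection{Second-Order Correction and Fluctuations}

By Remark~\ref{rem:bounded}, an accuracy better than $n^{-1/2}$ requires a different equivalent. Define
\begin{equation}\label{eq:Q1}
\bv=\frac1n\sum_{k=1}^n[\bQ\J]_{kk}\,\x_k,\qquad\V=\diag(\X^\T\bv),\qquad\bQ_1=\gamma\,d_{\cos}d_{\sin}\,\bQ(\V\J+\J\V)\bQ.
\end{equation}
No further fixed-point equation has to be solved.

\begin{Theorem}[Corrected equivalent]\label{th:corr}
Let Assumption~\ref{ass} hold, with $\eps\le1$ and $\max_i\|\x_i\|\le\kappa$. Then
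\[
\|\EE\Q-\bQ-\bQ_1\|\le Cs^3/n.
\]
In particular, the error is $O(1/n)$ when $\|\X\|\le\kappa$.
\end{Theorem}
\begin{proof}See Appendix~\ref{app:corr}.\end{proof}

\begin{Theorem}[Fluctuations]\label{th:clt}
Let Assumption~\ref{ass} hold, with $\|\X\|\le\kappa$ and $n\to\infty$. For deterministic unit vectors $\ba\in\RR^n$, put $\bg=\U(\w)^\T\bQ\ba$ and
\[
\varsigma_n^2=\gamma\Var(\bg^\T\bDelta\bg)+2\gamma\,\bk(\ba)^\T\bDelta^2(\bOmega-\I_2)\,\bk(\ba).
\]
Then $n\Var(\ba^\T\Q\ba)-\varsigma_n^2\to0$. If $\varsigma_n^2\to\varsigma^2$, then $\sqrt n\,\ba^\T(\Q-\bQ-\bQ_1)\ba\to\NN(0,\varsigma^2)$ in distribution.
\end{Theorem}
\begin{proof}See Appendix~\ref{app:clt}.\end{proof}

\begin{Remark}
The minimum of the regularized training loss is $\frac\lambda n\y^\T\Q\y$. Theorems~\ref{th:corr} and~\ref{th:clt} therefore give its mean up to $O(1/n)$ and its limit law. By Remark~\ref{rem:bounded}, Theorem~\ref{th:clt} is false in general if $\bQ_1$ is omitted.
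\end{Remark}

\section{Practical Implications}\label{sec:impl}

\subsection{Test Sets without a Statistical Model}

Suppose that $\|\X\|$ and $\|\hat\X\|$ are bounded and $\hat n\asymp n$, as in \cite[Theorem 3]{LCM}. Lemma~\ref{lem:Gamma}(i) gives $\nu=O(\log n)$. Hence $E_\test-\bar E_\test$ is $O(n^{-1/2}\log n)$ in every $L^q$, and tends to zero almost surely. Assumption~2 of \cite{LCM}, which asks for concentrated data and a relation between the training and test laws, is not needed.

\subsection{Many More Samples than Dimensions}

Let $\hat n=n\ge p$, and draw all inputs independently from one law such that $\sqrt p\,\x$ has bounded sub-Gaussian norm. The usual net argument gives $\|\X\|^2+\|\hat\X\|^2=O(n/p)$ with high probability, so $\eps=O(\sqrt{(\log n)/p})$. The resolvent and training formulas thus hold whenever $\log n=o(p)$. Lemma~\ref{lem:Gamma}(ii) gives $\nu=O(\log^2n)$, so the test formula holds whenever $\log^5n=o(p)$. Both ranges contain every polynomial scaling, and neither requires rotational symmetry or independent coordinates.

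\subsection{When the Correction Matters}

The vector $\bv$ is a weighted mean of the data, so $\bQ_1$ reflects the choice of origin discussed in Section~\ref{sec:warm}. If the data set is invariant under $\x\mapsto-\x$, then $\bv=\zo$. In that case Theorem~\ref{th:corr} shows that $\bQ$ itself has error $O(s^3/n)$. Since $\Q$ is translation invariant, one may also apply all our theorems after subtracting a common vector from the inputs, provided the equivalents are computed from the translated data.

\section{Conclusion}\label{sec:concl}

The RFF equivalent of \cite{LCM} holds for all data with $\|\X\|^2=o(n/\log n)$, and can fail at that boundary. Its worst-case error is known up to constants, and for bounded $\|\X\|$ an explicit correction reduces the error to $O(1/n)$. Our results keep $\lambda$ bounded below and $N$ comparable to $n$. We do not claim that the factor $\nu$ in Theorem~\ref{th:mse} or the power $s^3$ in Theorem~\ref{th:corr} is optimal. The limit laws of $E_\train$ and $E_\test$ themselves are not derived here.

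\begin{thebibliography}{99}\small
\bibitem{BMP} Z. Bai, B. Miao and G. Pan. On asymptotics of eigenvectors of large sample covariance matrix. \emph{Ann. Probab.} 35, 2007.
\bibitem{BZ} Z. Bai and W. Zhou. Large sample covariance matrices without independence structures in columns. \emph{Statist. Sinica} 18, 2008.
\bibitem{Chatterjee} S. Chatterjee. Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143, 2009.
\bibitem{Chouard} C. Chouard. Quantitative deterministic equivalent of sample covariance matrices with a general dependence structure. arXiv:2211.13044.
\bibitem{DLM} L. Defilippis, B. Loureiro and T. Misiakiewicz. Dimension-free deterministic equivalents and scaling laws for random feature regression. arXiv:2405.15699.
\bibitem{FMPW} Z. Fan, R. Ma, E. Paquette and Z. Wang. Anisotropic local law for non-separable sample covariance matrices. arXiv:2602.17960.
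\bibitem{HLM} H. Hu, Y. M. Lu and T. Misiakiewicz. Asymptotics of random feature regression beyond the linear scaling regime. arXiv:2403.08160.
\bibitem{Janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.
\bibitem{LVP} H. Latourelle-Vigeant and E. Paquette. Dyson equation for correlated linearizations and test error of random features regression. arXiv:2312.09194.
\bibitem{Ledoux} M. Ledoux. \emph{The Concentration of Measure Phenomenon}. AMS, 2001.
\bibitem{LCM} Z. Liao, R. Couillet and M. W. Mahoney. A random matrix analysis of random Fourier features: beyond the Gaussian kernel, a precise phase transition, and the corresponding double descent. \emph{NeurIPS}, 2020.
\bibitem{Louart} C. Louart. Resolvent convergence under heterogeneous second-moment profiles and quadratic-form control. arXiv:2109.02644.
\bibitem{LLC} C. Louart, Z. Liao and R. Couillet. A random matrix approach to neural networks. \emph{Ann. Appl. Probab.} 28, 2018.
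\bibitem{MM} R. Ma and T. Misiakiewicz. The anisotropic local law for sample covariance matrices under quadratic-form concentration. arXiv:2609.09440.
\bibitem{MS} T. Misiakiewicz and B. Saeed. A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.
\bibitem{Pisier} G. Pisier. Probabilistic methods in the geometry of Banach spaces. \emph{Lecture Notes in Math.} 1206, 1986.
\bibitem{RR} A. Rahimi and B. Recht. Random features for large-scale kernel machines. \emph{NIPS}, 2007.
\bibitem{SDCL} D. Schr\"oder, D. Dmitriev, H. Cui and B. Loureiro. Asymptotics of learning with deep structured (random) features. \emph{ICML}, 2024.
\bibitem{Tropp} J. A. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{Yaskov} P. Yaskov. Necessary and sufficient conditions for the Marchenko--Pastur theorem. \emph{Electron. Commun. Probab.} 21, 2016.
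\bibitem{Yates} R. D. Yates. A framework for uplink power control in cellular radio systems. \emph{IEEE J. Sel. Areas Commun.} 13, 1995.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

Since $\|\Q\|,\|\bQ\|\le\lambda^{-1}$, we may assume $\eps\le1$. We write $|\cdot|$ for the norm of a vector in $\RR^2$ or of a $2\times2$ matrix, and $\|\bb\|_{\bP}=(\bb^\T\bP\bb)^{1/2}$ for $\bP\succeq0$. The map $\w\mapsto\U(\w)$ is $s$-Lipschitz in Frobenius norm, and
\[
\|\U(\w)\|_F^2=\tr\K=n,\qquad \EE[\bu_\sigma\bu_\sigma^\T]=\K_\sigma,\qquad\EE[\bu_{\cos}\bu_{\sin}^\T]=\zo.
\]
Any nonnegative solution of \eqref{eq:barQ} has $\delta_\sigma\le\lambda^{-1}$. Therefore
\begin{equation}\label{eq:norms}
c(\I_n+\K)\preceq\bQ^{-1}\preceq C(\I_n+\K),\qquad\|\K_\sigma\bh\|_{\bQ}\le C\|\bh\|_{\K}.
\end{equation}

The first lemma is the source of the logarithm. The Lipschitz constant of $f$ is large, but it enters only through the choice of a H\"older exponent.

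\begin{Lemma}[Products]\label{lem:prod}
Let $f$ and $\xi$ be functions of $\w$. Suppose that $f$ is $sA$-Lipschitz with $\|f\|_{L^2}\le A$, and that $\xi$ is centered and $Bs/\sqrt n$-Lipschitz. Then $\|f\xi^j\|_{L^2}\le CA(B\eps)^j$ for $j=1,2$.
\end{Lemma}
\begin{proof}
Let $q=4\log s\ge4$ and $1/r=1/2-1/q$. Lemma~\ref{lem:tools}(a) gives $\|f\|_{L^4}\le CsA$ and $\|\xi\|_{L^{jq}}\le CB\eps$. By interpolation, $\|f\|_{L^r}\le A^{1-4/q}(CsA)^{4/q}\le CA$. H\"older's inequality concludes.
\end{proof}

The next lemma is a quantitative form of the monotonicity argument of \cite{Yates}.

\begin{Lemma}[Stability]\label{lem:stab}
System \eqref{eq:barQ} has a unique nonnegative solution, and $\|\bOmega\|\le C$. For $\alpha_{\cos},\alpha_{\sin}\in[0,\lambda^{-1}]$, set
\[
\tQ=\Big(\gamma\sum_\sigma\frac{\K_\sigma}{1+\alpha_\sigma}+\lambda\I_n\Big)^{-1},\qquad\eta=\max_\sigma\Big|\alpha_\sigma-\frac1n\tr\K_\sigma\tQ\Big|.
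\]
Then $\pm(\tQ-\bQ)\preceq\eta\bQ$ and $|\alpha_\sigma-\delta_\sigma|\le C\eta$.
\end{Lemma}
\begin{proof}
A solution exists by Brouwer's theorem on $[0,\lambda^{-1}]^2$. Let $\theta$ be the largest of $1$ and the two ratios $(1+\alpha_\sigma)/(1+\delta_\sigma)$. Then $\tQ\preceq\theta\bQ$. If $\theta>1$ is attained at $\sigma$, then $\theta(1+\delta_\sigma)=1+\alpha_\sigma\le1+\theta\delta_\sigma+\eta$, so $\theta\le1+\eta$. In the same way, the smallest of the three numbers is at least $1-\eta$. This gives both estimates, and $\eta=0$ gives uniqueness.

The matrix $\bS\bDelta^2$ has nonnegative entries. It maps the vector $(1+\delta_\sigma)_\sigma$ to the vector with entries $\frac1n\tr\K_\sigma\bQ\gamma\bPhi\bQ\le\delta_\sigma\le(1+\delta_\sigma)/(1+\lambda)$. The Neumann series for $\bOmega$ therefore converges and is bounded by $C$.
\end{proof}

Let $\w_i$ be the rows of $\W$, and put $\U_i=\U(\w_i)$, $\A=[\U_1,\ldots,\U_N]$ and $\bG=\frac1n\A\A^\T$, so that $\Q=(\bG+\lambda\I_n)^{-1}$. From now on $\w=\w_1$ and $\U=\U_1$, and $\EE_\w$ integrates over $\w$ alone. Let $\R$ be the resolvent with $\U$ removed, and define
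\begin{gather*}
\M=\EE\R,\qquad\hat\delta_\sigma=\tfrac1n\tr\K_\sigma\R,\qquad\alpha_\sigma=\EE\hat\delta_\sigma,\qquad\tilde\bDelta=\diag\big((1+\alpha_\sigma)^{-1}\big),\\
\D=(\I_2+\tfrac1n\U^\T\R\U)^{-1},\qquad\bXi=\tfrac1n\U^\T\R\U-\diag(\hat\delta_\sigma).
\end{gather*}
We use $\tQ$ and $\eta$ from Lemma~\ref{lem:stab} with these $\alpha_\sigma$. We have $c\I_2\preceq\D\preceq\I_2$, and Woodbury's identity gives
\[
\Q\U=\R\U\D,\qquad\Q=\R-\tfrac1n\R\U\D\U^\T\R.
\]

\begin{Lemma}[A priori bounds]\label{lem:apriori}
We have $\EE[\R\K\R]\preceq C\M$ and $0\preceq\M-\EE\Q\preceq\frac Cn\M$. Moreover,
\[
\Var\hat\delta_\sigma\le\frac{Cs^2}{n^2},\qquad\Var(\ba^\T\R\bb)\le\frac{Cs^2}n\|\ba\|^2\|\bb\|_\M^2.
\]
For unit $\ba,\bb$, both $\ba^\T\Q\bb$ and $\ba^\T\R\bb$ are $Cs/\sqrt n$-Lipschitz functions of $\W$.
\end{Lemma}
\begin{proof}
By exchangeability of the $\U_i$,
\[
\EE[\R\K\R]=\EE[\R\U\U^\T\R]\preceq C\,\EE[\Q\U\U^\T\Q]=\tfrac C\gamma\EE[\Q\bG\Q]\preceq C\,\EE\Q\preceq C\M.
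\]
The bound on $\M-\EE\Q$ follows from Woodbury's identity.

Denote by a dot the derivative in a direction $\dot\W$ with $\|\dot\W\|_F=1$. Then
\[
\dot\Q=-\tfrac1n\Q(\dot\A\A^\T+\A\dot\A^\T)\Q,\qquad\|\dot\A\|_F\le s,\qquad\|\A^\T\Q^{1/2}\|\le\sqrt n.
\]
Thus $|\ba^\T\dot\Q\bb|\le Csn^{-1/2}\|\ba\|\|\bb\|_\Q$ and $|\tr\K_\sigma\dot\Q|\le Csn^{-1/2}(\tr\K\Q\K\Q)^{1/2}$. The same bounds hold for $\R$. Since $\EE\tr\K\R\K\R\le C\tr\K=Cn$, the Poincar\'e inequality gives both variance bounds.
\end{proof}

Given $\R$, the entries of $\bXi$ are centered and $Cs/\sqrt n$-Lipschitz in $\w$. Also $|\D-\tilde\bDelta|\le|\bXi|+\max_\sigma|\hat\delta_\sigma-\alpha_\sigma|$, and $\hat\delta_\sigma$ is independent of $\w$. Apply Lemma~\ref{lem:prod} conditionally on $\R$, with $f=|\U^\T\bh|$ for deterministic $\bh$. With \eqref{eq:norms} and Lemma~\ref{lem:apriori}, this yields
\begin{equation}\label{eq:key}
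\big\||\U^\T\bh|\,|\bXi|^j\big\|_{L^2}\le C\eps^j\|\bh\|_{\bQ^{-1}}\quad(j=1,2),\qquad
\big\||\U^\T\bh|\,|\D-\tilde\bDelta|\big\|_{L^2}\le C\eps\|\bh\|_{\bQ^{-1}}.
\end{equation}

Taking expectations in $\Q(\bG+\lambda\I_n)=\I_n$ gives
\begin{equation}\label{eq:id0}
\I_n=\lambda\EE\Q+\gamma\EE[\R\U\D\U^\T].
\end{equation}
Since $\lambda\M+\gamma\EE[\R\U\tilde\bDelta\U^\T]=\M\tQ^{-1}$, we obtain
\begin{equation}\label{eq:id}
\tQ-\M=\lambda(\EE\Q-\M)\tQ+\gamma\,\EE[\R\U(\D-\tilde\bDelta)\U^\T]\tQ.
\end{equation}
The matrices $\tQ$ and $\bQ$ are comparable up to constants, and $\|\U^\T\R\ba\|_{L^2}\le C\|\ba\|_\M$. The Cauchy--Schwarz inequality, Lemma~\ref{lem:apriori} and \eqref{eq:key} therefore give
\[
|\ba^\T(\tQ-\M)\ba|\le C\eps\|\ba\|_\M\|\ba\|_{\tQ}.
\]
As $\eps\le1$, this implies first $\|\ba\|_\M\le C\|\ba\|_{\tQ}$ and then $\pm(\M-\tQ)\preceq C\eps\tQ$. Hence $\eta\le C\eps$, and Lemma~\ref{lem:stab} yields
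\begin{equation}\label{eq:first}
\pm(\tQ-\bQ)\preceq C\eps\bQ,\qquad\pm(\M-\bQ)\preceq C\eps\bQ,\qquad|\tilde\bDelta-\bDelta|\le C\eps.
\end{equation}
Lemma~\ref{lem:apriori} transfers the estimate from $\M$ to $\EE\Q$. With Gaussian concentration, it also gives the tail bound. \qed

\medskip
We record two consequences. The second bound in \eqref{eq:key} holds with $\bDelta$ in place of $\tilde\bDelta$. Also, for deterministic $\ba,\bb$,
\begin{equation}\label{eq:L2}
\|\ba^\T(\R-\bQ)\bb\|_{L^2}\le C\eps\|\ba\|\,\|\bb\|_{\bQ}.
\end{equation}

\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

The upper bound is Theorem~\ref{th:upper}. For the lower bound we may assume $s\le\sqrt n$, since the supremum increases with $s$. We construct two translates of one data set whose equivalents are far apart.

\paragraph{The data.}
Put
\[
\rho=\lfloor s^{1/7}\rfloor,\qquad\omega=\sqrt{2\log\rho},\qquad\tau=\min\Big\{\frac s{2\sqrt n},\frac1{2\omega}\Big\},\qquad t_j=\frac j\rho\quad(j\in\mathbb Z,\ |j|\le\rho^5).
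\]
Then $\omega\tau\asymp\min\{1,\eps\}$. Let $m=2(2\rho^5+1)\le6n^{5/14}$, and take orthonormal vectors $\be_0,\be_*,\be_1,\ldots,\be_{n-m}$ in $\RR^n$. The columns of $\X_0$ are the $m$ \emph{probe} points $t_j\be_0\pm\be_*$ and the $n-m$ \emph{bulk} points $\be_1,\ldots,\be_{n-m}$. For $s_0$ large, $\|\X_0\|^2\le12\rho^{13}\le s^2/4$. The translates $\X_{\pm\tau}=\X_0\pm\tau\be_0\mathbf1^\T$ thus have norm at most $s$.

The two translates have the same $\Q$ and the same $\K$. They also have the same $\delta_\sigma$, because the reflection $\be_0\mapsto-\be_0$ maps one to the other up to the order of the columns. With the obvious notation,
\begin{equation}\label{eq:diff}
\frac\gamma2(d_{\cos}-d_{\sin})(\J_\tau-\J_{-\tau})=\bQ_\tau^{-1}-\bQ_{-\tau}^{-1}=\bQ_\tau^{-1}(\bQ_{-\tau}-\bQ_\tau)\bQ_{-\tau}^{-1}.
\end{equation}

\paragraph{The bulk separates $d_{\cos}$ from $d_{\sin}$.}
Consider the vectors that are supported on the bulk and sum to zero. On this space, of codimension $m+1$, $\K$ acts as the scalar $1-e^{-1}$ and $\J_\tau$ as $-e^{-2\tau^2}(e^{-1}-e^{-2})$. So $\bQ_\tau$ acts as a scalar not smaller than $(\lambda+\gamma)^{-1}$. On the orthogonal complement we use $\|\bQ_\tau^{1/2}\J_\tau\bQ_\tau^{1/2}\|\le C$. Hence
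\[
\delta_{\cos}-\delta_{\sin}=\tfrac1n\tr\J_\tau\bQ_\tau\le-c+C(m+1)/n,
\]
and $|d_{\cos}-d_{\sin}|\ge c$ for $n\ge n_0$.

\paragraph{The probes detect the frequency $\omega$.}
Let $\bh$ and $\bh'$ vanish on the bulk and have entries $\pm\cos\omega t_j$ and $\pm\sin\omega t_j$ at the probe $t_j\be_0\pm\be_*$. Define
\[
F(a)=\sum_{|j|\le\rho^5}e^{-(a-t_j)^2/2}e^{\ii\omega t_j}.
\]
The vectors $\K(\bh+\ii\bh')$ and $\J_\tau(\bh+\ii\bh')$ vanish on the bulk. At the probe $t_j\be_0\pm\be_*$ they equal
\[
\pm(1-e^{-2})F(t_j)\qquad\text{and}\qquad\mp(1-e^{-2})F(-t_j-2\tau),
\]
and similarly for $-\tau$. By Poisson summation, the sum defining $F$, extended to all $j\in\mathbb Z$, equals
\[
\rho\sqrt{2\pi}\sum_{l\in\mathbb Z}e^{-(\omega+2\pi\rho l)^2/2}e^{\ii(\omega+2\pi\rho l)a}.
\]
The term $l=0$ is $\sqrt{2\pi}e^{\ii\omega a}$. Write $F(a)=\sqrt{2\pi}e^{\ii\omega a}+r(a)$. Then $|r|+|r'|\le C\rho$ everywhere. For $|a|\le\rho^4-\rho$, the omitted indices $j$ and the terms $l\ne0$ are Gaussian tails, so $|r|+|r'|\le C/\rho$.

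Only $O(\rho^2)$ indices have $|t_j|>\rho^4-\rho-1$. It follows that
\[
\|\bQ_\tau^{-1}\bh\|^2+\|\bQ_{-\tau}^{-1}\bh'\|^2\le C\rho^5.
\]
Using the bounds on $r'$, we also get
\[
\bh^\T(\J_\tau-\J_{-\tau})\bh'=4\sqrt{2\pi}(1-e^{-2})\sin(2\omega\tau)\sum_{|j|\le\rho^5}\cos^2\omega t_j+O(\tau\rho^4),
\]
with an absolute implied constant. The sum is $\rho^5+O(\rho)$ and $2\omega\tau\le1$. The right-hand side is therefore at least $c\,\omega\tau\rho^5$ for $s_0$ large.

Testing \eqref{eq:diff} against $\bh$ and $\bh'$ gives $\|\bQ_\tau-\bQ_{-\tau}\|\ge c\,\omega\tau$. One of these two matrices is then at distance at least $c\,\omega\tau/2$ from their common $\EE\Q$. Keeping $\rho=\lfloor s_0^{1/7}\rfloor$ fixed in the same argument proves the last claim of Remark~\ref{rem:bounded}. \qed

\section{Proof of Theorem~\ref{th:mse}}\label{app:mse}

Let $\Y(\w)=[\Y_{\cos},\Y_{\sin}]$ be a two-column matrix whose first column is even in $\w$ and whose second is odd. Suppose that $\|\Y\|_F^2\le Cn$ and that $\Y$ is $Cs$-Lipschitz. With $\Y_i=\Y(\w_i)$, define
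\begin{gather*}
\bL=\frac1n\sum_i\Y_i\U_i^\T\Q,\qquad\bar\bL=\gamma\EE[\Y\bDelta\U^\T]\bQ,\qquad\B=\bL-\bar\bL,\qquad\zeta_\sigma=\frac1n\EE\|\Y_\sigma-\bar\bL\bu_\sigma\|^2,\\
\bT(\bP)=\frac1n\sum_i(\Y_i-\bP\U_i)(\Y_i-\bP\U_i)^\T+\lambda\bP\bP^\T.
\end{gather*}
Completing the square gives $\bT(\bP)=\bT(\bL)+(\bP-\bL)\Q^{-1}(\bP-\bL)^\T$. Thus $\bL$ minimizes $\bT$ in the positive semidefinite order. A subscript ``$-$'' will mean that the first frequency is removed.

\begin{Lemma}[First two moments of $\B$]\label{lem:B}
Let $\eps\le1$. Suppose that $\nu\ge1$ satisfies $\|\bar\bL\|^2\le C\nu$ and $\EE\|\bT(\bL)\|^2\le C\nu^2$. Then, for every unit vector $\ba$,
\[
\|\EE\B_-\|\le C\sqrt\nu\,\eps,\qquad\big|\EE\|\B_-\ba\|^2-\gamma\bzeta^\T\bDelta^2\bOmega\,\bk(\ba)\big|\le C\nu\eps.
\]
\end{Lemma}
\begin{proof}
Put $\Lambda=\nu+\|\bT(\bL)\|$ and $\Z=\Y_1-\bL_-\U$. By minimality, $\Lambda_-\le\Lambda$. Moreover $\|\bL\|^2+\|\B\|^2\le C\Lambda$, the same holds with subscripts, and $\|\Z\|_F^2\le Cn\Lambda_-$. Woodbury's identity gives
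\begin{equation}\label{eq:Lloo}
\bL-\bL_-=\tfrac1n\Z\D\U^\T\R,\qquad\Y_1-\bL\U=\Z\D.
\end{equation}
For unit $\ba,\bb$, let $\bff=\U^\T\R\ba$ and $\bg=\U^\T\bQ\bb$. Let $\br$ be a vector that depends symmetrically on the frequencies. We have $\frac1n\sum_i|\U_i^\T\Q\ba|^2\le\lambda^{-1}$ and $\frac1n\sum_i|(\Y_i-\bL\U_i)^\T\br|^2\le\Lambda\|\br\|^2$. Exchangeability then gives
\begin{equation}\label{eq:exch}
\EE[\Lambda^k|\bff|^2]\le C\nu^k\quad(k=0,1,2),\qquad\EE|\Z^\T\br|^2\le C\,\EE[\Lambda\|\br\|^2].
\end{equation}

The normal equation $\frac1n\sum_i(\Y_i-\bL\U_i)\U_i^\T=\lambda\bL$ implies $\gamma\EE[\br^\T\Z\D\U^\T]=\lambda\EE[\br^\T\bL]$. On the other hand, $\gamma\EE_\w[\Z\bDelta\U^\T]=\lambda\bL_--\B_-\bQ^{-1}$. Combining the two, for any $\br_-$ independent of $\w$,
\begin{equation}\label{eq:master}
\EE[\br_-^\T\B_-\bb]=\gamma\EE[\br_-^\T\Z(\D-\bDelta)\bg]+\gamma\EE[(\br-\br_-)^\T\Z\D\bg]-\lambda\EE[(\br^\T\bL-\br_-^\T\bL_-)\bQ\bb].
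\end{equation}

\emph{First moment.} Take $\br=\br_-$ deterministic of unit norm. The first term of \eqref{eq:master} is $O(\sqrt\nu\eps)$ by \eqref{eq:key} and \eqref{eq:exch}. The second is zero. The third is $O(\sqrt{\nu/n})$ by \eqref{eq:Lloo} and \eqref{eq:exch}. This bounds $\EE\B_-$.

\emph{Second moment.} Take $\br=\B\ba$ and $\br_-=\B_-\ba$, so that $\br-\br_-=\frac1n\Z\D\bff$. Then $|\Z^\T\br_-|\le|\Z^\T\br|+C\Lambda|\bff|$, which has $L^2$ norm $O(\nu)$. The first term of \eqref{eq:master} is thus $O(\nu\eps)$. The third is $O(\nu/\sqrt n)$, as before. The second is $\gamma\EE[\bff^\T\D(\frac1n\Z^\T\Z)\D\bg]$.

Given the other frequencies, $\frac1n\Z^\T\Z$ is bounded by $C\Lambda_-$ and is $C\Lambda_-s/\sqrt n$-Lipschitz in $\w$. By parity, its conditional mean is a diagonal matrix $\diag(\hat\theta_\sigma)$. We replace $\D$ by $\bDelta$ using \eqref{eq:key}, and $\frac1n\Z^\T\Z$ by its conditional mean using Lemma~\ref{lem:prod} with $f=|\bg|$. Each step costs $O(\nu\eps)$, and what remains is
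\[
\gamma\sum_\sigma d_\sigma^2\,\EE[\hat\theta_\sigma\,\ba^\T\R\K_\sigma\bQ\bb].
\]
By \eqref{eq:norms} and \eqref{eq:L2}, replacing $\R$ by $\bQ$ costs $O(\nu\eps)$ as well. With $\theta_\sigma=\EE\hat\theta_\sigma$, we have shown that
\begin{equation}\label{eq:BB}
\Big\|\EE[\B_-^\T\B_-]-\gamma\sum_\sigma d_\sigma^2\theta_\sigma\bQ\K_\sigma\bQ\Big\|\le C\nu\eps.
\end{equation}

It remains to identify $\theta_\sigma$. Expand $\theta_\sigma=\frac1n\EE\|(\Y_\sigma-\bar\bL\bu_\sigma)-\B_-\bu_\sigma\|^2$. The cross term is at most $2\sqrt{\zeta_\sigma}\|\EE\B_-\|=O(\nu\eps)$. By \eqref{eq:BB} and $\tr\K_\sigma\le n$, we get $\boldsymbol\theta=\bzeta+\bS\bDelta^2\boldsymbol\theta+O(\nu\eps)$, so $\boldsymbol\theta=\bOmega\bzeta+O(\nu\eps)$. Substitute this into \eqref{eq:BB}, and note that $\bDelta^2\bOmega=(\bDelta^{-2}-\bS)^{-1}$ is symmetric.
\end{proof}

We apply the lemma to $\Y=\sqrt{n/\hat n}\,[\cos(\hat\X^\T\w),\sin(\hat\X^\T\w)]$. With $\ba=\y/\sqrt n$ and $\hat\ba=\hat\y/\sqrt{\hat n}$,
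\[
E_\test=\|\hat\ba-\bL\ba\|^2,\qquad\bar E_\test=\|\hat\ba-\bar\bL\ba\|^2+\gamma\bzeta^\T\bDelta^2\bOmega\,\bk(\ba).
\]

\paragraph{The value of $\nu$.}
For the training error, $\Y=\U$. Then $\bT(\bL)\preceq\bT(\I_n)=\lambda\I_n$ and $\|\bar\bL\|\le1$, so the lemma applies with $\nu=1$.

In general, set $\nu_0=1+\frac n{\hat n}\|\bGamma\|$, $\bL_0=\EE[\Y\U^\T](\K+\I_n)^{-1}$ and $\Z_i^0=\Y_i-\bL_0\U_i$. A direct computation gives
\[
\EE[\Z_1^0(\Z_1^0)^\T]+\bL_0\bL_0^\T=\tfrac n{\hat n}\bGamma,
\]
and hence $\frac1n\|\Z_i^0\|^2\le2\nu_0$. Since $\bT(\bL)\preceq\bT(\bL_0)$, Lemma~\ref{lem:tools}(d) gives $\|\Lambda\|_{L^q}\le C_q\nu$ for $\nu=\nu_0\log(2+\hat n)$. Similarly, $\bar\bL$ minimizes $\gamma\EE[(\Y-\bP\U)\bDelta(\Y-\bP\U)^\T]+\lambda\bP\bP^\T$ over $\bP$. Comparison with $\bL_0$ gives $\|\bar\bL\|^2\le C\nu_0$.

\paragraph{The mean.}
By \eqref{eq:Lloo} and \eqref{eq:exch}, replacing $\bL$ by $\bL_-$ changes $\EE E_\test$ by $O(\nu/\sqrt n)$. Expanding $\|\hat\ba-\bar\bL\ba-\B_-\ba\|^2$ and using Lemma~\ref{lem:B} gives $|\EE E_\test-\bar E_\test|\le C\nu\eps$.

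\paragraph{The fluctuations.}
In a unit direction $\dot\W$,
\[
\dot\bL=\frac1n\sum_i\big[(\dot\Y_i-\bL\dot\U_i)\U_i^\T+(\Y_i-\bL\U_i)\dot\U_i^\T\big]\Q.
\]
The matrix with blocks $\dot\Y_i-\bL\dot\U_i$ has Frobenius norm at most $Cs\sqrt\Lambda$. The one with blocks $\Y_i-\bL\U_i$ has spectral norm at most $\sqrt{n\Lambda}$. Thus $\|\dot\bL\ba\|\le Cs\sqrt{\Lambda/n}$ and $\|\nabla_\W E_\test\|_F\le C\Lambda s/\sqrt n$. Lemma~\ref{lem:tools}(a) gives the $L^q$ bound. For the training error $\Lambda\le C$ surely, which gives the Gaussian tail. \qed

\section{Proof of Theorem~\ref{th:corr}}\label{app:corr}

Fix unit vectors $\ba,\bb$, and put $\bff=(f_\sigma)=\U^\T\R\ba$ and $\bg=(g_\sigma)=\U^\T\bQ\bb$. Let $\bmu=\EE\bu_{\cos}$. Since $\mu_i=e^{-\|\x_i\|^2/2}$, we have $cn\le\|\bmu\|^2\le n$. Since $\bmu\bmu^\T\preceq\K$, we have $\|\bmu\|_{\bQ}\le C$.

The idea is that only the part of $\bXi$ that is linear in $\w$ contributes to \eqref{eq:id} at leading order. We need one preliminary bound.

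\begin{Lemma}\label{lem:KR}
We have $\|\K_\sigma\bQ\|\le Cs$ and $\EE\|\K_\sigma\R\ba\|^2\le Cs^2$.
\end{Lemma}
\begin{proof}
By the Poincar\'e inequality, the covariance $\C_\sigma$ of $\bu_\sigma$ has norm at most $s^2$. Hence $\|\C_\sigma\bh\|\le s\|\bh\|_\K$. Since $\K_{\sin}=\C_{\sin}$, both claims hold for the sine. The first claim for the cosine follows from $\gamma\bPhi\bQ=\I_n-\lambda\bQ$.

As $\K_{\cos}=\C_{\cos}+\bmu\bmu^\T$, it remains to show $\EE(\ba^\T\R\bmu)^2\le Cs^2/n$. The variance satisfies this bound by Lemma~\ref{lem:apriori} and \eqref{eq:first}. For the mean, \eqref{eq:id0} gives $\EE[\bff^\T\D\U^\T\bmu]=O(\sqrt n)$. The vector $\U^\T\bmu$ is within $Cs\sqrt n$ of $(\|\bmu\|^2,0)^\T$ in $L^2$. Therefore $\EE[\D\bff]_{\cos}=O(s/\sqrt n)$. Finally, $\|\D-\tilde\bDelta\|_{L^2}\le Cs/\sqrt n$, so $\ba^\T\M\bmu=\EE f_{\cos}=O(s/\sqrt n)$.
\end{proof}

\begin{Lemma}[Removing the nonlinear part]\label{lem:nonlin}
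For $\sigma,\sigma'\in\{\cos,\sin\}$, let $\xi=n(\Xi_{\sigma\sigma'}-\w^\T\EE_\w\nabla_\w\Xi_{\sigma\sigma'})$. Then $\EE\big|\EE_\w[f_\sigma g_{\sigma'}\xi]\big|\le Cs^3$.
\end{Lemma}
\begin{proof}
Condition on $\R$. The Hessian $\bH(\w)$ of $\xi$ is that of $\bu_\sigma^\T\R\bu_{\sigma'}$. Let $h_k$ be the norm of the $k$th row of $\R\U$, so that $\EE h_k^2=\EE[\R\K\R]_{kk}\le C$. Differentiating twice gives
\begin{equation}\label{eq:hess}
|\z^\T\bH\z'|\le C\|\X^\T\z\|\|\X^\T\z'\|+C\sum_kh_k|\x_k^\T\z||\x_k^\T\z'|.
\end{equation}
We use the Gaussian shift formula $\EE_\w[e^{\ii\z^\T\w}F(\w)]=e^{-\|\z\|^2/2}\EE_\w F(\w+\ii\z)$, valid for linear functions and trigonometric polynomials $F$. Define $\psi(\z)=\EE_\w\xi(\w+\ii\z)$. Then
\[
\psi(\zo)=0,\qquad\nabla\psi(\zo)=\zo,\qquad\nabla^2\psi(\z)=-\EE_\w\bH(\w+\ii\z)=-e^{\|\z\|^2/2}\EE_\w[e^{\ii\z^\T\w}\bH(\w)].
\]
For deterministic $\z$ with $\|\z\|\le\kappa$, Taylor's formula and \eqref{eq:hess} give
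\begin{equation}\label{eq:psi}
\|\psi(\z)\|_{L^2}\le C\|\X^\T\z\|^2\le Cs^2.
\end{equation}

Write $f_\sigma=\sum_\z a_\z e^{\ii\z^\T\w}$ and $g_{\sigma'}=\sum_\z b_\z e^{\ii\z^\T\w}$, where $\z$ runs over the $2n$ points $\pm\x_j$, with multiplicity. Both coefficient sequences have bounded $\ell^2$ norm, and $(b_\z)$ is deterministic. By the shift formula,
\[
\EE_\w[f_\sigma g_{\sigma'}\xi]=\sum_{\z,\z'}a_\z b_{\z'}e^{-\|\z+\z'\|^2/2}\psi(\z+\z')=I_1+I_2+I_3,
\]
where the three terms come from the decomposition
\[
\psi(\z+\z')=\psi(\z)+\psi(\z')+\int_0^1\!\!\int_0^1\z^\T\nabla^2\psi(t\z+t'\z')\z'\,dt\,dt'.
\]

\emph{The terms $I_1$ and $I_2$.} We have $I_1=\sum_\z a_\z\psi(\z)\EE_\w[e^{\ii\z^\T\w}g_{\sigma'}]$. At $\z=\pm\x_j$, the last factor is deterministic of modulus $|[\K_{\sigma'}\bQ\bb]_j|$. By Cauchy--Schwarz, \eqref{eq:psi} and Lemma~\ref{lem:KR}, $\EE|I_1|\le Cs^3$. In the same way,
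\[
\EE|I_2|\le\Big(\sum_\z|b_\z|^2\,\EE|\psi(\z)|^2\Big)^{1/2}\big(2\,\EE\|\K_\sigma\R\ba\|^2\big)^{1/2}\le Cs^3.
\]

\emph{The term $I_3$.} Let $(\w,\w',\w'')$ be a centered Gaussian vector, independent of $\R$, with covariance
\[
\begin{bmatrix}1&t&t'\\t&2&1\\t'&1&2\end{bmatrix}\otimes\I_p.
\]
This matrix is positive semidefinite, since the Schur complement of its first entry is diagonally dominant. For $F=\sum_\z c_\z e^{\ii\z^\T\w}$, put $\check F=\sum_\z c_\z e^{\|\z\|^2/2}e^{\ii\z^\T\w}$. The shift formula gives
\[
\EE\big[e^{\ii\z^\T\w'+\ii\z'^\T\w''}\bH(\w)\mid\R\big]=e^{-\|\z\|^2-\|\z'\|^2-\z^\T\z'}\,\EE_\w\bH(\w+\ii(t\z+t'\z')).
\]
Consequently,
\begin{equation}\label{eq:I3}
I_3=\int_0^1\!\!\int_0^1\EE\big[\nabla\check f_\sigma(\w')^\T\bH(\w)\nabla\check g_{\sigma'}(\w'')\mid\R\big]\,dt\,dt'.
\end{equation}

We claim that, for $F=\bu_\sigma^\T\bh$ with deterministic $\bh$,
\begin{equation}\label{eq:hyper}
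\sum_k\|\x_k^\T\nabla\check F(\w')\|_{L^4}^2\le Cs^3\|\bh\|_\K\|\bh\|.
\end{equation}
Let $F=\sum_mF_m$ be the Hermite expansion. By the generating function of the Hermite polynomials,
\[
F^{[r]}\equiv\sum_mr^mF_m=\sum_\z c_\z e^{(r^2-1)\|\z\|^2/2}e^{\ii r\z^\T\w}.
\]
In particular, $\check F(\sqrt2\w)=F^{[\sqrt2]}(\w)$, and $F^{[9]}$ is $Cs\|\bh\|$-Lipschitz. By Lemma~\ref{lem:tools}(b) and Cauchy--Schwarz, the left side of \eqref{eq:hyper} is at most
\[
s^2\sum_{m\ge1}m6^m\|F_m\|_{L^2}^2\le s^2\sum_{m\ge1}9^m\|F_m\|_{L^2}^2\le s^2\|F\|_{L^2}(\Var F^{[9]})^{1/2}.
\]
The Poincar\'e inequality now proves \eqref{eq:hyper}.

Let $A_k$ and $B_k$ be the $L^4$ norms of $\x_k^\T\nabla\check f_\sigma(\w')$ and $\x_k^\T\nabla\check g_{\sigma'}(\w'')$, given $\R$. The $B_k$ are deterministic. By \eqref{eq:hyper} and Lemma~\ref{lem:apriori}, both $\EE\sum_kA_k^2$ and $\sum_kB_k^2$ are $O(s^3)$. Inserting \eqref{eq:hess} into \eqref{eq:I3} gives
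\[
\EE|I_3|\le C\Big(\EE\sum_kA_k^2\Big)^{1/2}\Big(\sum_kB_k^2(1+\EE h_k^2)\Big)^{1/2}\le Cs^3.\qedhere
\]
\end{proof}

We now prove the estimate
\begin{equation}\label{eq:cond}
\EE\Big|\gamma\,\EE_\w[\bff^\T(\D-\tilde\bDelta)\bg]+\ba^\T\bQ_1\bb\Big|\le\frac{Cs^3}n.
\end{equation}
All errors in its proof are measured in $L^1$, and we use $s/n\le\eps^2\le s^3/n$. Expanding the inverse,
\[
|\D-\tilde\bDelta+\tilde\bDelta\bXi\tilde\bDelta|\le C\big(|\bXi|^2+\max_\sigma|\hat\delta_\sigma-\alpha_\sigma|\big).
\]
By Lemma~\ref{lem:apriori}, \eqref{eq:key} and \eqref{eq:first}, we may replace $\D-\tilde\bDelta$ by $-\bDelta\bXi\bDelta$ at a cost $O(\eps^2)$. By Lemma~\ref{lem:nonlin}, we may then replace $\bXi$ by its linear part at a cost $O(s^3/n)$.

The diagonal entries of $\bXi$ are even in $\w$, so their linear part is zero. For the off-diagonal entry,
\[
\EE_\w\nabla_\w\Big(\frac1n\bu_{\cos}^\T\R\bu_{\sin}\Big)=\frac1n\sum_k[\R\J]_{kk}\x_k\equiv\hat\bv.
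\]
Let $\be_k$ now denote the canonical basis. By \eqref{eq:norms} and $[\K]_{kk}=1$, we have $\|\J\be_k\|_{\bQ}\le C$. Hence $\|\bv\|\le Cs/\sqrt n$ and, by \eqref{eq:L2}, $\|\hat\bv-\bv\|_{L^2}\le C\eps s/\sqrt n$. Lemma~\ref{lem:prod}, applied given $\R$, shows that replacing $\hat\bv$ by $\bv$ costs $O(\eps^2)$. We are left with $-\gamma d_{\cos}d_{\sin}\ba^\T\R\bb'$, where
\[
\bb'=\EE[(\bu_{\cos}g_{\sin}+\bu_{\sin}g_{\cos})\,\bv^\T\w]=(\V\J+\J\V)\bQ\bb.
\]
The second equality follows from $\EE[\bv^\T\w\,\sin(\w^\T(\x_i+\x_j))]=\bv^\T(\x_i+\x_j)[\J]_{ij}$. For any function $\varphi$ of $\w$, \eqref{eq:norms} gives $\|\EE[\bu_\sigma\varphi]\|_{\bQ}\le C\|\varphi\|_{L^2}$. So $\|\bb'\|_{\bQ}\le C\eps$ by Lemma~\ref{lem:prod}. By \eqref{eq:L2}, replacing $\R$ by $\bQ$ costs $O(\eps^2)$. This proves \eqref{eq:cond}, and also shows that $\|\bQ_1\|\le C\eps$.

Return to \eqref{eq:id}. Its first term is $O(1/n)$. In the second, replacing $\tQ\bb$ by $\bQ\bb$ costs $O(\eps^2)$, by \eqref{eq:key} and \eqref{eq:first}. Thus
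\[
\|\M-\tQ-\bQ_1\|\le Cs^3/n.
\]
By \eqref{eq:norms}, the diagonal entries of $\J\bQ\K_\sigma\bQ$ are bounded. Hence $|\tr\K_\sigma\bQ_1|\le C\sum_k|\x_k^\T\bv|\le Cs^2$, and
\[
\eta=\max_\sigma\tfrac1n|\tr\K_\sigma(\M-\tQ)|\le Cs^3/n.
\]
Lemma~\ref{lem:stab} gives $\|\tQ-\bQ\|+|\tilde\bDelta-\bDelta|\le Cs^3/n$. Together with $\|\EE\Q-\M\|\le C/n$, this proves the theorem. \qed

\section{Proof of Theorem~\ref{th:clt}}\label{app:clt}

Take $s=\kappa$, so that $\eps\asymp n^{-1/2}$. Let $\bff=\U^\T\R\ba$ and $\bg=\U^\T\bQ\ba$. Both have bounded sub-Gaussian norm. Indeed, they are bounded in $L^2$ and are $C$-Lipschitz in $\w$, and $\EE_\w\bff=(\bmu^\T\R\ba,0)^\T$ is $C$-Lipschitz in $\W$ by Lemma~\ref{lem:apriori}.

\paragraph{Normal approximation.}
For unit $\ba,\bb$, the function $\sqrt n\,\ba^\T\Q\bb$ is $C$-Lipschitz. In a unit direction $\dot\W$,
\[
\ddot\Q=2\Q\dot\bG\Q\dot\bG\Q-\tfrac1n\Q(2\dot\A\dot\A^\T+\ddot\A\A^\T+\A\ddot\A^\T)\Q.
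\]
Here $\|\Q^{1/2}\dot\bG\Q^{1/2}\|\le Cn^{-1/2}$ and $\|\ddot\U_i\|_F\le C\|\dot\w_i\|^2$. The Hessian of $\sqrt n\,\ba^\T\Q\bb$ therefore has spectral norm at most
\[
Cn^{-1/2}\big(1+\max_i|\U_i^\T\Q\ba|+\max_i|\U_i^\T\Q\bb|\big).
\]
Since $|\U^\T\Q\ba|\le|\bff|$, this is $O(\sqrt{(\log n)/n})$ in $L^4$.

Consider any subsequence on which the variance of $\sqrt n\,\ba^\T\Q\bb$ converges. If the limit is positive, Lemma~\ref{lem:tools}(c) shows that the centered variable converges to the normal law with that variance. If the limit is zero, the same conclusion is immediate. All moments converge too, by the Lipschitz bound. In particular, the third central moment tends to zero uniformly in $\ba,\bb$. The same argument applies to $\R$. In view of Theorem~\ref{th:corr}, it remains to compute the variance.

\paragraph{An identity for the variance.}
Let $F=\ba^\T\Q\ba$ and $F_-=\ba^\T\R\ba=F+\frac1n\bff^\T\D\bff$. Since $\ba^\T\Q(\bG+\lambda\I_n)\bQ\ba$ is constant, exchangeability gives
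\[
\lambda\Cov(F,\ba^\T\Q\bQ\ba)+\gamma\Cov(F,\bff^\T\D\bg)=0.
\]
Replacing $\Q$ by $\R$ in both arguments of the first covariance costs $O(n^{-3/2})$. Put $\Psi=\EE_\w[\bff^\T(\D-\bDelta)\bg]$, so that $\EE_\w[\bff^\T\D\bg]=\ba^\T\R\bPhi\bQ\ba+\Psi$. Using $(\gamma\bPhi+\lambda\I_n)\bQ=\I_n$, we find
\[
\Var F_-=\frac\gamma n\Cov(\bff^\T\D\bff,\bff^\T\D\bg)-\gamma\Cov(F_-,\Psi)+O(n^{-3/2}).
\]
By \eqref{eq:cond} and $|\tilde\bDelta-\bDelta|\le C/n$, the variable $\Psi-\EE\Psi$ is $O(1/n)$ in $L^1$. By H\"older's inequality it is $O(n^{-1/2})$ in $L^{3/2}$. It is therefore $o(n^{-1/2})$ in $L^{4/3}$, and $\Cov(F_-,\Psi)=o(1/n)$. Since $\Var F-\Var F_-=O(n^{-3/2})$ and $\D-\bDelta\to\zo$ in $L^2$,
\begin{equation}\label{eq:var}
n\Var F=\gamma\Cov(\bff^\T\bDelta\bff,\bff^\T\bDelta\bg)+o(1).
\end{equation}

\paragraph{Evaluating the covariance.}
Write $\bff=\bg+\bphi$, where $\bphi=\U^\T\br$ and $\br=(\R-\bQ)\ba$. Let $\chi_\sigma=\EE[\br^\T\K_\sigma\br]$. We need the first three moments of $\bphi$ given $\w$.
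\begin{enumerate}
\item The conditional mean $\U^\T(\M-\bQ)\ba$ tends to zero in $L^2$, by \eqref{eq:first}.
\item The conditional second moment is $\U^\T\EE[\br\br^\T]\U$, and $\|\EE[\br\br^\T]\|\le C/n$ by \eqref{eq:L2}. It is thus $Cn^{-1/2}$-Lipschitz, and differs from its mean $\diag(\chi_\sigma)$ by $o(1)$ in $L^2$.
\item The conditional third central moments tend to zero uniformly in $\w$. This follows from the normal approximation, from $\|\U\|_F=\sqrt n$, and from polarization.
\end{enumerate}
All moments of $\bg$ and $\bphi$ are bounded, and $\EE g_\sigma^2=[\bk(\ba)]_\sigma$. Expanding the covariance in \eqref{eq:var} gives
\begin{equation}\label{eq:var2}
n\Var F=\gamma\Var(\bg^\T\bDelta\bg)+2\gamma\sum_\sigma d_\sigma^2\,[\bk(\ba)]_\sigma\,\chi_\sigma+o(1).
\end{equation}

To find $\chi_\sigma$, apply Lemma~\ref{lem:B} to $\Y=\C_\sigma^{1/2}\U$, where $\C_\sigma$ is the covariance of $\bu_\sigma$. We have $\|\C_\sigma\|\le\kappa^2$ and $\bT(\bL)\preceq\bT(\C_\sigma^{1/2})=\lambda\C_\sigma$, so $\nu=1$ is admissible. In this case
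\[
\B_-\ba=-\lambda\C_\sigma^{1/2}\br,\qquad\gamma\zeta_{\sigma'}=\lambda^2\frac\gamma n\tr\C_\sigma\bQ\K_{\sigma'}\bQ=\lambda^2[\bS]_{\sigma\sigma'}+O(1/n).
\]
Also $\EE(\bmu^\T\br)^2=O(1/n)$ by \eqref{eq:L2}. Hence
\[
\chi_\sigma=[\bS\bDelta^2\bOmega\,\bk(\ba)]_\sigma+o(1)=[(\bOmega-\I_2)\bk(\ba)]_\sigma+o(1).
\]
Substituting into \eqref{eq:var2} completes the proof. \qed

\section{Auxiliary Lemmas}

\begin{Lemma}[Standard inequalities]\label{lem:tools}
Let $F$ be a function of a standard Gaussian vector, with enough regularity and integrability for the quantities below to be finite.
\begin{enumerate}
\item[(a)] \cite{Ledoux,Pisier} We have $\Var F\le\EE\|\nabla F\|^2$, and $\|F-\EE F\|_{L^q}\le C\sqrt q\,\|\nabla F\|_{L^q}$ for $q\ge2$. If $F$ is $L$-Lipschitz, then $\PP(|F-\EE F|>t)\le2e^{-t^2/(2L^2)}$.
\item[(b)] \cite{Janson} If $F=\sum_mF_m$ is the Hermite expansion, then $\EE\|\nabla F_m\|^2=m\|F_m\|_{L^2}^2$. Nelson's hypercontractive inequality gives $\|F\|_{L^4}^2\le\sum_m3^m\|F_m\|_{L^2}^2$.
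\item[(c)] \cite[Theorem 2.2]{Chatterjee} The total variation distance between $F$ and a normal variable with the same mean and variance is at most $2\sqrt5\,(\EE\|\nabla F\|^4)^{1/4}(\EE\|\nabla^2F\|^4)^{1/4}/\Var F$.
\end{enumerate}
For symmetric $m\times m$ matrices, the following hold \cite{Tropp}.
\begin{enumerate}
\item[(d)] If the $\bP_i$ are independent, $0\preceq\bP_i\preceq r\I_m$ and $\|\sum_i\EE\bP_i\|\le\mu$, then $\PP(\|\sum_i\bP_i\|\ge t)\le me^{-t/r}$ for $t\ge e^2\mu$.
\item[(e)] For fixed $\bP_i$ and independent uniform signs $\epsilon_i$, we have $\PP(\|\sum_i\epsilon_i\bP_i\|\ge t)\le2m\exp(-t^2/(2\|\sum_i\bP_i^2\|))$.
\end{enumerate}
\end{Lemma}

\begin{Lemma}[Bounds on $\bGamma$]\label{lem:Gamma}
\leavevmode
\begin{enumerate}
\item[(i)] If $\max_i\|\x_i\|\le\kappa$ and $s\ge\sqrt{n/\hat n}\,\|\hat\X\|$, then $\frac n{\hat n}\|\bGamma\|\le Cs^2$.
\item[(ii)] If $\hat n=n\ge2$ and all $2n$ inputs are i.i.d., with any law, then $\|\bGamma\|\le64\log n$ with probability at least $1-4n^{-3}$ over the data.
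\end{enumerate}
\end{Lemma}
\begin{proof}
(i) Let $\hat\U$ and $\hat\bmu$ be the analogues of $\U$ and $\bmu$ for $\hat\X$. For a unit vector $\br$,
\[
\br^\T\bGamma\br=\min_\bh\big\{\EE|\hat\U^\T\br-\U^\T\bh|^2+\|\bh\|^2\big\}.
\]
Choose $\bh=\bmu\,(\hat\bmu^\T\br)/\|\bmu\|^2$. Then $\|\bh\|^2\le C\hat n/n$, and $\hat\U^\T\br-\U^\T\bh$ is centered and $(\|\hat\X\|+s\|\bh\|)$-Lipschitz. The Poincar\'e inequality gives the claim.

(ii) Represent the inputs by unit vectors in $\RR^{2n}$ whose inner products are given by the Gaussian kernel. Let $\bP_i$ and $\hat\bP_i$ be the projections onto these vectors, and let $\bP$ and $\hat\bP$ be their respective sums. Then
\[
\|\bGamma\|=\|(\bP+\I)^{-1/2}\hat\bP(\bP+\I)^{-1/2}\|.
\]
Put $t=64\log n$ and $\bH=\bP+\hat\bP+t\I$. Swapping $\x_i$ with $\hat\x_i$ at random, independently for each $i$, preserves both the law of the data and $\bH$. The matrices $\bH^{-1/2}(\hat\bP_i-\bP_i)\bH^{-1/2}$ have squares whose sum is at most $(2/t)\I$. By Lemma~\ref{lem:tools}(e), $\hat\bP-\bP\preceq\bH/2$ outside an event of probability at most $4ne^{-t/16}=4n^{-3}$. This inequality reads $\hat\bP\preceq3\bP+t\I$, and it implies $\|\bGamma\|\le t$.
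\end{proof}

\end{document}
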